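# Limits on the Geometric Convergence of Boundary Oracle Methods: Lower Bounds and SDP Applications

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A boundary oracle returns the exact chord that a line cuts from a convex body in $\mathbb R^n$. We study how many calls a randomized method needs to minimize a linear function through this oracle, for large $n$. For relative accuracy $\varepsilon\le n^{-19}$, we prove that $\Omega(n^2\ln(1/\varepsilon)/\ln n)$ calls are necessary, even for LMI domains lying between concentric balls of radii $1/2$ and $2$. For such bodies $O(n^2\ln(1/\varepsilon))$ calls suffice. For two classes we find the exact order. It is $\Theta(n^2S)$ for bodies defined by $S\ge3$ convex quadratic inequalities, when $\varepsilon\le n^{-19S}$. It is $\Theta(n\min\{\kappa,n\})$ for centered ellipsoids of aspect ratio at most $\kappa$, when $\kappa$ is large and the accuracy is a small constant. We also show that minimizing a polynomially conditioned convex quadratic to inverse polynomial accuracy, with vanishing failure probability, takes $(1-o(1))n^2/2$ exact function values. This is asymptotically the cost of interpolating it.**

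## I. INTRODUCTION

Many randomized algorithms in control and optimization learn about the feasible set only by intersecting it with lines. We study the limits of this approach for the problem

$$\min c^\top x\quad\text{subject to}\quad x\in\mathcal X, \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is a convex body and $c\neq0$.

Dabbene, Shcherbakov and Polyak [3] analyzed a randomized cutting plane scheme for (1) that converges geometrically when uniform samples are available. They implemented it by Hit-and-Run, using a Boundary Oracle (BO), and suggested that later versions might outperform interior-point methods in high dimension. This raises a question about all possible versions of the scheme: *what is the best geometric rate that can be obtained from the BO?*

The BO returns exact real numbers, so the question cannot be answered by counting bits. The same difficulty arises in minimization from exact function values. There, the classical lower bound is $\Omega(n\ln(1/\varepsilon))$ [9], while the upper bounds are roughly quadratic in $n$ [12], [8]. Kerger [7] recently proved an $\Omega(n^2/\ln n)$ bound for deterministic methods, and Zhang et al. [15] obtained near-optimal bounds for randomized ones. Vempala [14] proved an $\Omega(n^2/\ln^2n)$ bound for (1) with the weaker membership oracle, and also treated sampling. To our knowledge, these nearly quadratic bounds do not grow with $\ln(1/\varepsilon)$. They leave open the possibility that a quadratic price is paid only once, after which each digit of accuracy costs $O(n)$ calls. Further gradient-free lower bounds appear in [5]; we have not been able to compare them with ours.

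Section II fixes the model and gives two upper bounds by standard techniques. Section III contains the main tool, a dilation argument for arbitrary adaptive linear measurements of a matrix. The use of the least eigenvalue of a Wishart matrix as a source of hardness is due to Braverman et al. [2], whose bound concerns matrix-vector products. We have to allow about $n^2$ unrelated scalar measurements, which their bound does not cover.

Section IV treats a single ellipsoid. At polynomial aspect ratio, optimizing over it or drawing one uniform point takes $\Theta(n^2)$ calls. At aspect ratio $\kappa$ above an absolute constant, optimizing to a small fixed accuracy takes $\Theta(n\min\{\kappa,n\})$ calls.

Section V shows that the quadratic price must be paid repeatedly. For large $n$ and $\varepsilon\le n^{-19}$, every method needs $\Omega(n^2\ln(1/\varepsilon)/\ln n)$ calls on some well-rounded body. This is the exact order for the class of quadratically constrained bodies used in the proof. For general convex bodies, a gap of a factor $\ln n$ remains. Section VI states the consequences for linear matrix inequalities (LMIs).

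## II. BOUNDARY ORACLE METHODS

Let $\mathbb B(r)$ be the Euclidean ball of radius $r$ about the origin. A method is given $c$ and radii such that $\mathbb B(r)\subset\mathcal X\subset\mathbb B(R)$.

*Assumption 1 (Boundary Oracle):* The body is accessible only through calls that take a line and return its intersection with $\mathcal X$.

Unlike in [3], the line need not pass through a known feasible point. We also consider the *$k$-section oracle*, which returns the whole intersection of $\mathcal X$ with any affine subspace of dimension at most $k$. The BO is the case $k=1$.

A method may be randomized and adaptive, and may perform arbitrary measurable computations on exact real numbers. Its cost is the maximal number of calls. If $f^*<0$ is the optimal value of (1), an *$\varepsilon$-solution* is a point $\hat x\in\mathcal X$ with

$$c^\top\hat x-f^*\le\varepsilon|f^*|.$$

The gauge $g(x)\doteq\inf\{t>0:x\in t\mathcal X\}$ is convex and $(1/r)$-Lipschitz. One BO call evaluates it.

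### A. General convex bodies

The following scheme combines the center-of-gravity method with the randomized finite differences of [8]. We include it to obtain a bound with a single logarithm. For $\varepsilon,\delta\in(0,1)$, set

$$T=\Big\lceil2.2\,n\ln\frac{4R}{r\varepsilon}\Big\rceil,\qquad \sigma=\frac{\varepsilon r}{16\sqrt n},\qquad h=\frac{\delta\varepsilon\sigma r}{16nRT}.$$

**Algorithm 1** Cutting planes from the BO

1. $\mathcal P\Leftarrow\mathbb B(R)$. Repeat steps 2–5 $T$ times.
2. $z\Leftarrow$ the center of gravity of $\mathcal P$.
3. If $g(z)\le1$, record $z$ and set $a\Leftarrow c$.
4. Otherwise draw $y$ uniformly in $z+[-\sigma,\sigma]^n$ and set $a_i\Leftarrow(g(y+he_i)-g(y))/h$ for $i=1,\dots,n$.
5. $\mathcal P\Leftarrow\{x\in\mathcal P:a^\top(x-z)\le0\}$.
6. Return the best recorded point.

*Lemma 1 (General upper bound):* Algorithm 1 makes at most $(n+2)T$ calls and returns an $\varepsilon$-solution with probability at least $1-\delta$.

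**Proof.** Let $x^*$ be optimal and put $\mathcal Y=(1-\varepsilon/2)x^*+\mathbb B(\varepsilon r/4)$. On $\mathcal Y$ we have $g\le1-\varepsilon/4$. Since $|f^*|\ge r\|c\|$, every point of $\mathcal Y$ is an $\varepsilon$-solution. Hence the cut from step 3 retains $\mathcal Y$ unless $z$ is itself an $\varepsilon$-solution.

In step 4, $g$ is almost surely differentiable at $y$. Convexity gives, for $x\in\mathcal Y$,

$$\nabla g(y)^\top(x-z)\le-\varepsilon/4+2\sigma\sqrt n/r=-\varepsilon/8 .$$

Also, $0\le a_i-\partial_ig(y)\le\partial_ig(y+he_i)-\partial_ig(y)$ almost surely. Integration over $y_i$ bounds the mean of the last expression by $h/(\sigma r)$. By Markov's inequality, with probability at least $1-\delta$ we have $\|a-\nabla g(y)\|<\varepsilon/(16R)$ at every such step. Then $a^\top(x-z)<0$ on $\mathcal Y$.

On this event, if no $\varepsilon$-solution is recorded, the final $\mathcal P$ contains $\mathcal Y$. By Grünbaum's theorem [6], each cut through the center of gravity retains at most the fraction $1-1/e$ of the volume. This is a contradiction, since $(1-1/e)^T<(\varepsilon r/4R)^n$. □

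### B. Bodies with few quadratic constraints

*Lemma 2 (Learning the constraints):* If $\mathcal X$ is known to be defined by at most $S$ convex inequalities of degree at most two, then $O(n^2S)$ calls give an $\varepsilon$-solution with probability at least $1-\delta$, for any $\varepsilon,\delta\in(0,1)$.

**Proof.** Discard constraints that hold everywhere. A reducible convex quadratic describes a slab; replace it by two linear constraints. Then $\mathcal X$ is the intersection of at most $2S$ sets $\mathcal X_j=\{q_j\le0\}$ with $q_j$ irreducible. Their gauges $g_j$ are $(1/r)$-Lipschitz, and $g=\max_jg_j$.

In each round, let $x$ minimize $c^\top x$ over the intersection of $\mathbb B(R)$ with the sets identified so far. If $g(x)\le1+\varepsilon$, then $x/(1+\varepsilon)$ is an $\varepsilon$-solution.

Otherwise put $\sigma=\varepsilon r/8$ and $M=(n+1)(n+2)/2$. Draw $y$ uniformly in $x+\mathbb B(\sigma)$, and then $y_1,\dots,y_M$ independently and uniformly in $y+\mathbb B(h)$, where $h\le\sigma$. Let $j$ be the least index with $g_j(y)=g(y)$. By the Lipschitz bound, $\mathcal X_j$ has not yet been identified.

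On a line, each set $\{g_i<g_{i'}\}$ is semialgebraic of bounded complexity. Thus the least maximizing index changes $O(S^2)$ times along any line. By Fubini's theorem, it differs at $y$ and $y_i$ with probability $O(S^2nh/\sigma)$. Choose $h$ so that this probability is at most $\delta/(2SM)$.

If no index differs, $M$ calls give the points $y_i/g_j(y_i)\in\partial\mathcal X_j$. Given $y$, the points $y_i/g_j(y_i)$ are independent and have densities with respect to surface measure. A polynomial not divisible by $q_j$ vanishes only on a null subset of $\partial\mathcal X_j$. So each new point almost surely lowers the dimension of the space of vanishing polynomials of degree at most two, until only multiples of $q_j$ remain. This identifies $\mathcal X_j$. There are at most $2S$ such rounds. □

## III. PROBABILISTIC ANALYSIS OF LINEAR MEASUREMENTS

A *linear measurement* of an unknown vector or matrix $W$ is the exact value of a linear functional at $W$. A strategy may choose each functional after seeing the earlier answers. The restriction of a quadratic form $x^\top Wx$ to an affine subspace of dimension $k$ is determined by

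$$K\doteq(k+1)(k+2)/2 \tag{2}$$

measurements. In particular, a chord of a centered ellipsoid costs at most three.

### A. A dilation inequality

Fix a deterministic strategy and a set $\mathcal C$ of possible inputs. A *cell* is the set of all inputs that produce a given sequence of answers.

*Lemma 3 (Dilation in a cell):* Let $W$ be uniform on a compact convex set $\mathcal C$ of dimension $D$, and let the strategy make at most $N\le D$ measurements. The following holds for almost every cell $\Gamma$. If $W_0\in\Gamma$, $\eta>0$, and a measurable set $\mathcal A\subset\Gamma$ satisfies

$$W+\eta(W-W_0)\in\mathcal C\quad\text{for all }W\in\mathcal A,$$

then $\mathbb P\{\mathcal A\mid\Gamma\}\le(1+\eta)^{-(D-N)}$.

**Proof.** Given the earlier answers, the next functional is fixed. It is either constant on the current cell or divides it into parallel sections. By induction and Fubini's theorem, almost every final cell has dimension at least $D-N$, and the conditional law of $W$ is uniform on it.

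The cell is the intersection of $\mathcal C$ with an affine subspace. The dilation about $W_0$ preserves this subspace, so it maps $\mathcal A$ into $\Gamma$. It multiplies volume by $(1+\eta)^{\dim\Gamma}$. □

Thus, while many dimensions remain unmeasured, a strategy cannot rule out that $W$ is close to the boundary of $\mathcal C$.

*Remark 1 (Related arguments):* Rademacher and Vempala [13] obtained lower bounds by showing that a quantity remains dispersed within the cells of a decision tree. The next lemma is also similar in spirit to the subspace concentration inequality for cone-volume measures [1], which concerns a fixed subspace.

### B. Finding an approximate null vector

Let $\mu$ be the uniform distribution on

$$\mathcal C=\{W=W^\top\in\mathbb R^{n\times n}:W\succeq0,\ \operatorname{tr}W=n\},$$

a set of dimension $D=n(n+1)/2-1$. The matrices with $\lambda_{\min}\ge t$ form the set $tI+(1-t)\mathcal C$. Therefore

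$$\mu\{\lambda_{\min}\le t\}=1-(1-t)^D\le Dt,\qquad0\le t\le1. \tag{3}$$

If $G$ is an $n\times(n+1)$ standard Gaussian matrix, the Wishart matrix $GG^\top$ has density proportional to $e^{-\operatorname{tr}(\cdot)/2}$ on the positive semidefinite cone. Hence $nGG^\top/\|G\|_F^2$ has law $\mu$. The bound $\mathbb P\{\|G\|>\sqrt n+\sqrt{n+1}+t\}\le e^{-t^2/2}$ of [4] and the chi-square tail bound give $\|G\|^2\le4.5n$ and $\|G\|_F^2\ge0.9n^2$ outside an exponentially unlikely event. Thus

$$\mu\{\|W\|>5\}\le e^{-\Omega(n)}. \tag{4}$$

Set

$$\alpha\doteq n^{-3},\qquad\beta\doteq n^{-6},\qquad\nu\doteq\mu(\,\cdot\mid\lambda_{\min}\le\beta).$$

*Lemma 4 (Approximate null vectors):* Let $W\sim\nu$. If a randomized strategy makes at most $N$ measurements and outputs $x\ne0$, then

$$\mathbb P\{x^\top Wx>\alpha\|x\|^2\}\ge\frac15\Big(1-\frac ND\Big)-o(1),$$

where $o(1)$ depends only on $n$.

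**Proof.** It suffices to treat deterministic strategies with $\ell\doteq D-N-1>0$. Append the measurement $x^\top Wx$. Then both $x$ and $x^\top Wx$ are constant on each cell.

Call a cell *failing* if $x^\top Wx>\alpha\|x\|^2$ on it and it contains some $W_0$ with $\|W_0\|\le5$. Let $\mathcal F$ be the union of the failing cells. Every matrix with $\lambda_{\min}>\alpha$ and norm at most $5$ belongs to $\mathcal F$. By (3) and (4), $\mu(\mathcal F)=1-o(1)$.

Let $\Gamma$ be a failing cell. If $W\in\Gamma$ and $\lambda_{\min}(W)>\beta$, then

$$W+\tfrac\beta5(W-W_0)\succeq W-\beta I\succeq0,$$

and the matrix on the left has trace $n$. Lemma 3 and Bernoulli's inequality give

$$\mu\{\lambda_{\min}\le\beta\mid\Gamma\}\ge1-(1+\beta/5)^{-\ell}\ge\frac{\ell\beta/5}{1+D\beta}.$$

Integrating over the failing cells and using (3), we obtain

$$\nu(\mathcal F)\ge\frac{\mu(\mathcal F)}{D\beta}\cdot\frac{\ell\beta/5}{1+D\beta}=\frac{\ell}{5D}-o(1).\qquad\square$$

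Call $W\in\mathcal C$ *regular* if $\lambda_{\min}(W)\le\beta$, $\|W\|\le5$, and the least eigenvalue is simple with a unit eigenvector $v$ satisfying $|v_1|\ge1/n$. Under $\nu$, the direction of $v$ is uniform. The conditioning event has inverse polynomial probability, so (4) also holds for $\nu$. Hence $W\sim\nu$ is regular with probability $1-o(1)$, and Lemma 4 remains valid after conditioning on regularity. Denote the conditioned law by $\bar\nu$.

For regular $W$, define

$$Q=W+\beta I,\qquad q(u)=\begin{pmatrix}1\\u\end{pmatrix}^{\!\top}Q\begin{pmatrix}1\\u\end{pmatrix},\qquad\begin{pmatrix}1\\a\end{pmatrix}=\frac v{v_1},$$

where $u,a\in\mathbb R^{n-1}$. Since $v^\top Qv\le2\beta$,

$$\beta I\preceq Q\preceq6I,\qquad\|a\|\le n,\qquad q(a)\le2n^{-4}. \tag{5}$$

## IV. A SINGLE ELLIPSOID

### A. Polynomial aspect ratio

*Theorem 1 (Quadratic cost):* Let $0\le\delta<1/5$.

(a) Suppose that a method using $k$-sections returns a $\frac12$-solution with probability at least $1-\delta$ for every centered ellipsoid with $\mathbb B(1/3)\subset\mathcal X\subset\mathbb B(n^3)$. Then its cost is at least

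$$(1-5\delta-o(1))\,\frac{n^2}{(k+1)(k+2)}.$$

(b) The same bound holds for generating, in every such ellipsoid, one point whose law is within total variation distance $\delta$ of uniform.

(c) Suppose that a method uses exact values of a strictly convex quadratic $q$ on $\mathbb R^n$ with minimum $q^*$. Suppose that, whenever the Hessian has condition number at most $n^7$, it finds $\hat u$ with

$$q(\hat u)-q^*\le n^{-4}(q(0)-q^*)$$

with probability at least $1-\delta$. Then it needs at least $(1-5\delta-o(1))n^2/2$ values.

**Proof.** For (a) and (b), take $W\sim\bar\nu$ and $\mathcal X=\{x:x^\top Qx\le1\}$. This ellipsoid has the required radii by (5). By (2), $N$ calls can be simulated with $KN$ measurements.

In (a), take $c=e_1$. The points $\pm v/\sqrt{2\beta}$ are feasible, so $f^*\le-n^2/\sqrt2$. A $\frac12$-solution therefore satisfies $\|\hat x\|^2\ge n^4/8$.

In (b), a uniform point is $\hat x=Q^{-1/2}\xi$ with $\xi$ uniform in $\mathbb B(1)$. With probability $1-o(1)$ we have $|v^\top\xi|\ge1/n$, and then $\|\hat x\|^2\ge n^4/2$.

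In both cases $\hat x^\top W\hat x\le1\le\alpha\|\hat x\|^2$ with probability at least $1-\delta-o(1)$. Lemma 4 yields $KN\ge(1-5\delta-o(1))D$.

For (c), use the function $q$ of (5) with matrices of order $n+1$. Its condition number is at most $6(n+1)^6\le n^7$ for large $n$. Each value is one measurement. A successful output satisfies $q(\hat u)\le8n^{-4}\le(n+1)^{-3}$, so Lemma 4 applies to $x=(1,\hat u)$. □

These bounds have the right order. A centered ellipsoid is determined by $n(n+1)/2$ chords, or by $O(n^2/k^2)$ coordinate sections when $2\le k\le n$. A quadratic is determined by $(n+1)(n+2)/2$ values, so in (c) the leading constant is also exact as $\delta\to0$.

### B. Bounded aspect ratio

The implementation in [3] relies on approximate rounding of the body. We next determine how the cost for an ellipsoid depends on the quality of the rounding.

*Lemma 5 (Trace of the resolvent):* Let $W$ be uniform on the symmetric $p\times p$ matrices with $0\preceq W\preceq I$, and let $d=p(p+1)/2$. For $\eta>0$,

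$$\mathbb E\big(\operatorname{tr}(W+\eta I)^{-1}\big)^2\le2d/\eta .$$

**Proof.** Use the Frobenius inner product. Up to a null set, the boundary has two parts. On the first, $Wv=0$ for a unit vector $v$, and the outer normal is $-vv^\top$. On the second, $Wv=v$, and the outer normal is $vv^\top$.

The vector field $W-I$ has divergence $d$. Its normal component is $1$ on the first part and $0$ on the second. Thus the area of the first part is $d$ times the volume.

Let $\rho_i$ be the eigenvalues of $(W+\eta I)^{-1}$. The field $-(W+\eta I)^{-1}$ has divergence $\sum_{i\le j}\rho_i\rho_j\ge\frac12(\sum_i\rho_i)^2$. Its normal component is $1/\eta$ on the first part and negative on the second. The divergence theorem gives the claim. □

*Theorem 2 (Dependence on the aspect ratio):* There are absolute constants $\varepsilon_0,\kappa_0,n_0>0$ such that the following holds for $n\ge n_0$ and $\kappa\ge\kappa_0$. The optimal number of BO calls for finding an $\varepsilon_0$-solution with probability at least $2/3$, over centered ellipsoids with $R/r\le\kappa$, is $\Theta(n\min\{\kappa,n\})$. The lower bound holds even for arbitrary linear measurements of the matrix of the ellipsoid.

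**Proof.** Write $\mathcal X=\{x:\|x\|_Q\le1\}$, where $\|x\|_Q^2=x^\top Qx$. Put $b=-c$, $z^*=Q^{-1}b$ and $V=b^\top Q^{-1}b$, so that $f^*=-\sqrt V$.

*Upper bound.* By polarization, $O(n)$ values of the gauge give a product $Qx$. The condition number of $Q$ is at most $\kappa^2$. Conjugate gradients therefore finds $z$ with $\|z-z^*\|_Q^2\le\varepsilon_0V$ in $O(\min\{\kappa,n\})$ products. Then $z/\|z\|_Q$ is an $\varepsilon_0$-solution.

*The hard distribution.* Fix an absolute constant $\gamma>0$ so small that $\sigma\doteq262\gamma^{5/4}$ satisfies

$$\sigma\le1/6,\qquad\sigma\ln(e/\sigma)\le\gamma/24.$$

Put $\varepsilon_0=\gamma^{5/4}$, $B_0=\lceil24/\gamma\rceil$, and

$$p=\Big\lfloor\min\Big\{\kappa\sqrt{\gamma/2},\frac n{2B_0}\Big\}\Big\rfloor,\quad B=\Big\lfloor\frac n{2p}\Big\rfloor,\quad d=\frac{p(p+1)}2,\quad\eta=\frac\gamma d.$$

Choose $\kappa_0,n_0$ so that $p\ge1$. Note that $B\ge B_0$.

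Draw $W_1,\dots,W_B$ independently as in Lemma 5. Let $Q$ be block diagonal with blocks

$$Q_j=\operatorname{diag}(W_j,\,I-W_j)+\eta I,$$

and let the corresponding blocks $b_j$ of $b$ be independent standard Gaussian vectors. On any remaining coordinates set $Q=I$ and $b=0$. The spectrum of $Q$ lies in $[\eta,2]$, so we may take $R/r=\sqrt{2/\eta}\le\kappa$.

Call block $j$ *critical* if $W_j$ has an eigenvalue within $\eta$ of $0$ or $1$. This has probability $1-(1-2\eta)^d\le2\gamma$. We show that a solution identifies many blocks of which almost none is critical, and then that few measurements cannot do so.

*What a solution reveals.* Let $V_j=b_j^\top Q_j^{-1}b_j$ and $\tau=60d/\sqrt\gamma$. Lemma 5 gives $\mathbb EV_j\le3d/\sqrt\gamma$. Hence $V\le\tau B/2$ with probability at least $0.9$.

For a critical block, $V_j\ge\xi^2/(2\eta)$, where $\xi$ is standard normal given $W_j$. So $V_j<2\tau$ requires $\xi^2<240\sqrt\gamma$, which has probability at most $13\gamma^{1/4}$. By Markov's inequality, with probability at least $0.9$ there are at most $260\gamma^{5/4}B$ critical blocks with $V_j<2\tau$.

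From the output $\hat x$, define

$$z=(b^\top\hat x)\,\hat x,\qquad J=\{j:b_j^\top z_j\le\tau\}.$$

Suppose that both events above hold and that $\hat x$ is an $\varepsilon_0$-solution. Then

$$\|z\|_Q^2\le V,\qquad\|z-z^*\|_Q^2\le V-(b^\top\hat x)^2\le2\varepsilon_0V.$$

By the Cauchy–Schwarz inequality, $\sum_j|b_j^\top z_j|\le V\le\tau B/2$, so $|J|\ge B/2$. If $j\in J$ and $V_j\ge2\tau$, then

$$V_j/2\le b_j^\top(z_j^*-z_j)\le\sqrt{V_j}\,\|z_j^*-z_j\|_{Q_j},$$

whence $\|z_j^*-z_j\|_{Q_j}^2\ge\tau/2$. There are at most $2\varepsilon_0B$ such indices. Altogether, $J$ contains at most $\sigma B$ critical blocks.

For $E\subset\{1,\dots,B\}$, let $\mathcal A_E$ be the event that $|J\setminus E|\ge B/3$ and that $J\setminus E$ contains no critical block. We have proved

$$\mathbb P\Big\{\bigcup_{|E|\le\sigma B}\mathcal A_E\Big\}\ge\frac23-0.2>0.4. \tag{6}$$

*Few measurements cannot reveal this.* Suppose that at most $Bd/6$ measurements are made. Fix $b$, the random seed, and $E$. The tuple $W=(W_j)$ is uniform on a convex body of dimension $Bd$, and a measurement of $Q$ is equivalent to a measurement of $W$.

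Extend the strategy as follows: if $|J\setminus E|\ge B/3$, measure completely every block outside $J\setminus E$. At most $5Bd/6$ measurements are made in total.

Let $W\in\mathcal A_E$ and let $W^0$ lie in the same cell. Then $W_j=W_j^0$ outside $J\setminus E$. For the other blocks, $\eta I\prec W_j\prec(1-\eta)I$ and $\|W_j-W_j^0\|\le1$. Thus $W+\eta(W-W^0)$ stays in the body. Lemma 3 gives

$$\mathbb P\{\mathcal A_E\}\le(1+\eta)^{-Bd/6}\le e^{-\gamma B/12}.$$

There are at most $e^{\sigma\ln(e/\sigma)B}\le e^{\gamma B/24}$ choices of $E$. The probability in (6) is therefore at most $e^{-\gamma B/24}\le e^{-1}$, a contradiction.

Hence more than $Bd/6\ge np/48$ measurements are needed. A BO call costs at most three. □

*Remark 2 (Optimality of conjugate gradients):* The reduction in the upper bound costs one measurement. Hence the same lower bound applies to finding $z$ with $\|z-z^*\|_Q^2\le\varepsilon_0\|z^*\|_Q^2$ for positive definite systems of condition number at most $\kappa^2$. At this accuracy, and counting a product as $n$ measurements, conjugate gradients is optimal up to a constant among all adaptive linear measurement methods. This includes minimization of a quadratic from its values.

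## V. THE RATE OF GEOMETRIC CONVERGENCE

We now place independent copies of the problem of Lemma 4 at successive scales, so that each hides the next. Nesting hard instances is a classical device of oracle complexity [9]. Here the later copies must remain hidden from an oracle that inspects entire lines and sections.

### A. Construction of the body

Assume $n\ge100$ and write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. Draw $W_1,\dots,W_S$ independently from $\bar\nu$, with associated $q_s$ and $a_s$ as in (5). Define

$$u_1(y)=n^3y,\qquad u_{s+1}(y)=n^3(u_s(y)-a_s),\qquad\varphi_s(y)=q_s(u_s(y)).$$

The map $u_s$ depends only on $W_1,\dots,W_{s-1}$. With $\theta=n^{-15}$, put

$$f(y)=\max_{1\le s\le S}\theta^s\big(\varphi_s(y)-\alpha/2\big),$$

$$\mathcal X=\{(y,t):\|y\|\le1,\ f(y)-1\le t\le1\}. \tag{7}$$

This body is defined by $S+2$ convex inequalities of degree at most two. The objective is $t$.

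*Lemma 6 (Properties of the construction):* For all regular $W_1,\dots,W_S$:

(i) $|f|\le1/2$ on $\|y\|\le2$, $\ \mathbb B(1/2)\subset\mathcal X\subset\mathbb B(2)$, and $-3/2\le f^*\le-1$, where $f^*$ is the optimal value of (1).

(ii) If $y\in\mathbb R^{n-1}$ and $\varphi_s(y)>\alpha$, then $f(y)$ equals the maximum of its first $s$ terms.

(iii) If $\varepsilon\le n^{-19S}$, every $\varepsilon$-solution $(\hat y,\hat t)$ satisfies $\varphi_s(\hat y)\le\alpha$ for all $s$.

**Proof.** Since $\|a_s\|\le n$, we have $1+\|u_{s+1}\|^2\le3n^8(1+\|u_s\|^2)$. By (5), $\varphi_{s+1}\le18n^{14}\varphi_s$ everywhere. Therefore

$$\theta^{s+1}\varphi_{s+1}\le\tfrac12\theta^s\varphi_s. \tag{8}$$

For $\|y\|\le2$, this gives

$$-\theta\alpha/2\le f(y)\le\theta\varphi_1(y)\le6\theta(1+4n^6)\le1/2.$$

The two inclusions and the bound $f^*\ge-3/2$ follow.

Let $y^\circ$ solve $u_S(y^\circ)=a_S$. At this point $u_s=a_s+n^{-3}u_{s+1}$ for $s<S$, so backward induction gives $\|u_s\|\le2n$ for all $s$. In particular, $\|y^\circ\|\le1$. The triangle inequality in the $Q_s$-norm gives

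$$\sqrt{\varphi_s(y^\circ)}\le\sqrt2\,n^{-2}+2\sqrt6\,n^{-2}\le7n^{-2}.$$

Thus $\varphi_s(y^\circ)\le\alpha/2$ for every $s$, so $f(y^\circ)\le0$ and $f^*\le-1$. This proves (i).

If $\varphi_s(y)>\alpha$ and $j>s$, then (8) yields

$$\theta^j(\varphi_j(y)-\alpha/2)\le\tfrac12\theta^s\varphi_s(y)<\theta^s(\varphi_s(y)-\alpha/2).$$

This proves (ii).

Finally, an $\varepsilon$-solution has $f(\hat y)\le3\varepsilon/2$ by (i). If $\varphi_s(\hat y)>\alpha$ for some $s$, then $f(\hat y)>\theta^S\alpha/2\ge3\varepsilon/2$, a contradiction. □

### B. Overall analysis

*Theorem 3 (Repeated quadratic cost):* Let $n$ exceed an absolute constant, and let $1\le k\le n/100$, $S\ge1$ and $0<\varepsilon\le n^{-19S}$. Suppose that a method using $k$-sections finds an $\varepsilon$-solution with probability at least $2/3$ for every body of the form (7). Then its cost satisfies

$$N\ge\frac{n^2S}{1000\,k^2}.$$

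**Proof.** Run the method five times independently, and treat each output as one more call, consisting of a single point. There are at most $N'=5(N+1)$ calls. With probability at least $0.99$, one of them is an $\varepsilon$-solution.

We answer the calls while maintaining a current level $s$, initially $1$. At level $s$, the matrices $W_1,\dots,W_{s-1}$ are known. Given a call, let $A$ be the projection of its subspace onto the $y$-coordinates. Compute the restriction of $\varphi_s$ to $A$. This takes at most $K$ measurements of $W_s$, because $u_s$ is known. There are two cases.

- If $\varphi_s>\alpha$ throughout $A$, then Lemma 6(ii) determines $f$ on $A$, and hence the section. Return it.
- Otherwise the level is *passed*. Disclose $W_s$, increase $s$, and examine the same call again.

Once level $S$ is passed, the whole body is known. This procedure always gives the true answers.

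Everything that happens before level $s$ begins is determined by the random seed and $W_1,\dots,W_{s-1}$. Given these, $W_s$ still has law $\bar\nu$.

Put $M=\lfloor D/(2K)\rfloor$. If level $s$ is passed within the first $M$ calls examined at that level, then at most $D/2$ measurements have produced a point $y$ with $\varphi_s(y)\le\alpha$. The vector $w=(1,u_s(y))$ then satisfies $w^\top W_sw\le\alpha\|w\|^2$. By Lemma 4, this has probability at most $0.91$ for large $n$.

Let $Z$ count the levels that are not passed within their first $M$ calls, including those never reached. Then $\mathbb EZ\ge0.09S$.

If some output is an $\varepsilon$-solution, all levels are passed, by Lemma 6(iii). Each level then examines at least one call, and $Z$ of them examine at least $M+1$. Consecutive levels share one call, so $S+MZ\le N'+S-1$. Consequently

$$0.09S\le\mathbb EZ\le N'/M+0.01S,$$

which gives $N+1\ge0.016MS$. Since $D\ge n^2/2$, $K\le3k^2$ and $n/k\ge100$, we have $M\ge n^2/(13k^2)$. The claim follows. □

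*Corollary 1 (Complexity of the BO):* For large $n$, success probability $2/3$, and bodies with $\mathbb B(1/2)\subset\mathcal X\subset\mathbb B(2)$, the optimal number of BO calls is:

(a) $\Theta(n^2S)$ for bodies defined by $S\ge3$ convex inequalities of degree at most two, if $0<\varepsilon\le n^{-19S}$;

(b) between $\Omega(n^2\ln(1/\varepsilon)/\ln n)$ and $O(n^2\ln(1/\varepsilon))$ for general convex bodies, if $0<\varepsilon\le n^{-19}$.

The lower bound in (b) also holds for minimizing a convex $1$-Lipschitz function on the unit ball of $\mathbb R^{n-1}$ to absolute accuracy $\varepsilon$ from exact values.

**Proof.** For (a), use Theorem 3 with $S-2$ levels, and Lemma 2. For (b), use $\lfloor\ln(1/\varepsilon)/(19\ln n)\rfloor$ levels, and Lemma 1.

By Lemma 6(i) and convexity, $f$ is $1$-Lipschitz on the unit ball. A vertical chord of (7) gives a value of $f$. An $\varepsilon$-minimizer $\hat y$ gives the $\varepsilon$-solution $(\hat y,f(\hat y)-1)$ with one more call. □

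## VI. APPLICATION TO LINEAR MATRIX INEQUALITIES

For affine maps $L(x)$ and $\ell(x)$, the Schur complement gives

$$\|L(x)\|^2\le\ell(x)\iff\begin{pmatrix}\ell(x)&L(x)^\top\\L(x)&I\end{pmatrix}\succeq0. \tag{9}$$

The ellipsoids of Section IV are therefore LMI domains of order $n+1$, and the bodies (7) are LMI domains of order $O(nS)$.

*a) Randomized cutting planes:* A Hit-and-Run step in $\mathcal X$, or in its intersection with an objective cut, uses one BO call. Theorem 3 thus covers the implementation in [3] with any rules for directions, sample sizes, restarts and isotropization that use only BO answers. For large $n$, no such rules can guarantee an error bound $\exp(-\omega N\ln n/n^2)$ after $N$ calls, for all large $N$, if $\omega$ exceeds an absolute constant. Theorem 1(b) bounds separately the cost of the uniform generating oracle assumed there.

*b) Interior-point methods:* Given the coefficients of (7), the logarithmic barrier has parameter $S+2$. A path-following method [10] needs $O(\sqrt S\ln(S/\varepsilon))$ Newton steps. A BO method needs $\Omega(n^2S)$ calls, which is the order of the number of coefficients.

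*c) What the oracle returns:* The semidefinite BO of [11] computes a chord from generalized eigenvalues. Theorems 1(a,b) and 2 remain valid if it returns all of them. Indeed, for an ellipsoid the determinant in (9) is $1-x^\top Qx$, whose restriction to a line costs three measurements. Theorem 3 does not cover this extended oracle, since the other eigenvalues expose the hidden constraints. The bounds on the number of calls also do not apply to oracles that return eigenvectors or normals.

## VII. CONCLUSIONS

In the worst case, a boundary oracle method must spend order $n^2$ calls for each reduction of the error by a sufficiently large fixed power of $n$. Randomization, exact answers and unlimited computation do not remove this cost. The bounds have the exact order for quadratically constrained bodies at high accuracy and for ellipsoids at a small fixed accuracy. For general convex bodies we have not closed the factor $\ln n$ in Corollary 1(b).
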